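# Cluster Identification by Agreement of Nearest-Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual and the symmetric $k$-nearest-neighbor graph both identify the clusters of a distribution if $k$ lies in a suitable window, but this window depends on the unknown clusters. We show that its lower end can be read off the data: increase $k$ until the two graphs have the same connected components. Up to an event of polynomially small probability, this rule stops exactly at the lower end of the window whenever the window is nonempty, however close or unbalanced the clusters are. The reason is that, within a cluster, the symmetric graph has fewer spurious components than the mutual graph by a factor exponential in $k$, uniformly in the sample size. We also prove that, in every dimension, the symmetric graph connects a cluster with a constant fraction fewer neighbors than the mutual graph.

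## 1 Introduction

A neighborhood graph identifies the clusters of a distribution if its connected components are exactly the samples from the individual clusters. Maier et al. (2007) studied this property for mutual and symmetric $k$-nearest-neighbor (kNN) graphs. Small values of $k$ break clusters into pieces, large values join different clusters, and in between there may be a window $k_{\min}\le k\le k_{\max}$ in which both graphs succeed. Their bounds predict a good $k$ from the densities, weights and distances of the clusters, and their experiments locate the window using the true labels. In an application, none of these is known.

The two graphs are usually treated as competitors. In this article we ask whether they can check each other: *if both graphs have the same connected components, can these components still be fragments of a cluster?* We show that this is exponentially unlikely in $k$. For $n$ points from one cluster, the numbers of components satisfy
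$$\mathrm E\left[\frac{N_{\rm sym}-1}{N_{\rm mut}}\right]\le Ce^{-ck}\qquad\text{for all } 1\le k<n .$$
The usual connectivity bounds have the form $Cne^{-ck}$. Ours has no factor $n$, so it remains informative below the connectivity threshold, which is where a stopping rule has to make its decisions. It follows that the first $k$ at which the graphs agree is, with high probability, exactly $k_{\min}$, provided the window is nonempty. This rule has no parameter and uses only the ranked neighbor lists. Consistency alone would be easy to obtain: $k=\lceil\log^2n\rceil$ eventually works for every fixed distribution in our setting. But such a choice misses the window when the clusters are close together, whereas our bound does not involve their distances at all.

The connectivity threshold of kNN graphs has order $\log n$ (Brito et al., 1997; Balister et al., 2005). For uniform points in a square, the symmetric graph is connected above $0.4125\log n$ (Walters, 2012), while the threshold of the mutual graph lies between $0.7209\log n$ and $0.9684\log n$ (Balister et al., 2005; Ball, 2014). This separation rests on planar geometry and numerical constants. For general clusters, Maier et al. (2007, 2009) use only that one graph contains the other. We prove a strict separation for every dimension and norm, on Lipschitz domains and on manifolds, with densities that need not be continuous. On the statistical side, the pruning guarantees of Chaudhuri et al. (2014) and the separation results of Kinger et al. (2026) take $k$ as given. Data-driven heuristics include waiting until every point has a mutual neighbor (Zhu et al., 2016) and waiting until the partition persists over a prescribed range of $k$ (Marinho et al., 2026). We know of no earlier study of the agreement of the two graphs.

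Our proofs compare probabilities by modifying the sample locally, in the spirit of the strict inequalities of Aizenman and Grimmett (1991) in percolation. One of our modifications, deleting points from an overfull cell, is taken from Falgas-Ravry and Walters (2012). The other, which treats the case without overfull cells, is the main new step.

We fix any norm on $\mathbb R^d$ and write $B(x,t)$ for its closed balls. For a finite set $\omega$, let $\omega(F)$ be the number of its points in $F$. The kNN radius $R_k(x)$ of $x\in\omega$ is the smallest $t$ with $\omega(B(x,t))\ge k+1$, or $\infty$ if there is none. The neighbors of $x$ are the other points of $\omega$ in $B(x,R_k(x))$. The two graphs on $\omega$ are

- the symmetric graph $G_{\rm sym}(\omega,k)$, which joins two points if at least one is a neighbor of the other;
- the mutual graph $G_{\rm mut}(\omega,k)$, which joins two points if each is a neighbor of the other.

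For an i.i.d. sample of size $n$ we write $G_{\rm sym}(n,k)$ and $G_{\rm mut}(n,k)$. The graphs *agree* if they have the same components. Since one contains the other, this means $N_{\rm sym}=N_{\rm mut}$. A *cut* of a graph is a partition of its vertices into two nonempty sides with no edge between them.

## 2 Within-cluster connectivity for small and large k

Until Section 4.1 we consider a single cluster, that is, a compact connected set $\mathcal C\subset\mathbb R^d$ of positive diameter with a Borel probability measure $\mu$. Let $s$ be a positive integer and $\Lambda\ge1$. We call the cluster *$(s,\Lambda)$-regular* if, after rescaling it to diameter one, the following hold for all $x\in\mathcal C$.

**(A1)** $\Lambda^{-1}t^s\le\mu(B(x,t))\le\Lambda t^s$ for $0<t\le1$.

**(A2)** $\mu\big(B(x,t+h)\setminus B(x,t)\big)\le\Lambda ht^{s-1}$ for $0<h\le t\le1/\Lambda$.

**(A3)** For $0<h\le t\le1/\Lambda$ and closed sets $F_1,F_2\subset\mathcal C$ at distance at least $h$,
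$$\mu\big(B(x,\Lambda t)\setminus(F_1\cup F_2)\big)\ge\frac{h}{\Lambda t}\min_{i=1,2}\mu\big(F_i\cap B(x,t)\big).$$

The last condition excludes bottlenecks at small scales.

**Proposition 1 (Examples of regular clusters).** *Let $\mathcal C$ be the closure of a bounded connected Lipschitz domain, with $s=d$, or a compact connected $s$-dimensional $C^1$ submanifold with or without boundary. Suppose that $\mu$ has a density with respect to $s$-dimensional volume which is bounded and bounded away from zero. Then the cluster is $(s,\Lambda)$-regular for some $\Lambda$.*

*Proof.* The cluster is covered by finitely many relatively open sets $\psi(U)$, where $U\subset\mathbb R^s$ is bounded and convex with nonempty interior, and $\psi$ is bi-Lipschitz with some constant $\gamma$. In each chart $\mu$ is comparable to Lebesgue measure. For small $t$, the set $\mathcal C\cap B(x,2t)$ lies in one chart. Let $U'$ be the intersection of $U$ with the Euclidean ball of radius $\gamma t$ around $\psi^{-1}(x)$. It is convex, has volume of order $t^s$, and satisfies
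$$\mathcal C\cap B(x,t)\subset\psi(U')\subset B(x,\gamma^2t).$$
This gives (A1) for small $t$, and then for all $t\le 1$ after enlarging $\Lambda$. For (A3), apply to $U'$ the inequality of Lovász and Simonovits (1990): if two subsets of a convex body of diameter $\rho$ have distance at least $h$, the rest of the body has at least $h/\rho$ times the volume of the smaller subset.

For domains, (A2) follows from the volume of a shell. For manifolds, choose the charts so small that $\psi$ differs from an injective linear map $A$ by a map that is $1/6$-Lipschitz for the norm $v\mapsto\|Av\|$. Along a ray from $\psi^{-1}(x)$ with unit speed in this norm, $\psi-x$ has the form $p(\tau)=\tau w+e(\tau)$, where $\|w\|=1$, $e(0)=0$, and $e$ is $1/6$-Lipschitz. For $\tau'>\tau>0$,
$$\|p(\tau')\|\ge\frac{\tau'}{\tau}\|p(\tau)\|-\frac{\tau'-\tau}{3}\ge\|p(\tau)\|+\frac{\tau'-\tau}{2}.$$
Thus the shell meets each ray in an interval of length at most $2h$ within $[0,4t]$. Polar coordinates give (A2). □

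From now on the cluster is $(s,\Lambda)$-regular. All constants are positive and depend only on $s$ and $\Lambda$. Those written $c$ and $C$ may change from line to line.

Given $1\le k<n$, we rescale the cluster to diameter $\Delta=(n/k)^{1/s}$ and put $\nu=(n/k)\mu$. A set $F$ then contains $k\nu(F)$ sample points on average. The measure $\nu$ satisfies (A1) for $t\le\Delta$, and (A2) and (A3) for $t\le\Delta/\Lambda$. By (A1) and the usual packing argument, the part of $\mathcal C$ in a ball of radius $t$ is covered by $C(t/t')^s$ balls of radius $t'\le t$ with centers in $\mathcal C$.

Let $\Pi$ be the law of the Poisson process with intensity $k\nu$. Conditioned on $|\omega|=n$, it is the law of our sample. We have $\Pi(|\omega|=n)\ge1/(3\sqrt n)$ and, since $n$ is a mode of $|\omega|$,
$$\Pi\big(\big||\omega|-n\big|\le q\big)\le(2q+1)\,\Pi(|\omega|=n).\tag{1}$$

The next proposition is the covering argument of Brito et al. (1997) and Maier et al. (2007).

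**Proposition 2 (Connectedness for large $k$).** $\mathrm P\big(G_{\rm mut}(n,k)\text{ disconnected}\big)\le Cne^{-ck}$.

*Proof.* Choose $\tau$ with $\Lambda(6\tau)^s=1/2$ and cover $\mathcal C$ by at most $Cn$ balls $B(z,\tau)$ with $z\in\mathcal C$. By Chernoff bounds, with probability at least $1-Cne^{-ck}$ each $B(z,\tau)$ contains a sample point and each $B(z,6\tau)$ contains at most $k$. Then all kNN radii exceed $5\tau$, so sample points in intersecting balls of the covering are joined. As $\mathcal C$ is connected, so is the graph. □

**Proposition 3 (Isolated points for small $k$).** *There is $C_1$ such that, if $ne^{-C_1k}\ge1$, the graph $G_{\rm mut}(n,k)$ has at least $ne^{-C_1k}$ isolated points with probability at least $1-C\exp(-n^{1/3})$.*

*Proof.* For large $C_1$ the hypothesis implies $\Delta\ge2$. Take at least $cn/k$ disjoint balls $B(z,3)$ with $z\in\mathcal C$, and for each a point $z'\in\mathcal C$ with $\|z-z'\|=1$. Suppose there is one point in $B(z,1/10)$, there are $k+1$ points in $B(z',1/10)$, and there is no other point in $B(z,3)$. The neighbors of all these points lie in $B(z',1/10)$, so the single point is isolated in the mutual graph.

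Under $\Pi$ these events are independent, and by (A1) each has probability at least $e^{-Ck}(ck)^{k+2}/(k+1)!\ge e^{-C'k}$. For large $C_1$, the expected number that occur is at least $2ne^{-C_1k/2}\ge2\sqrt n$. The actual number is below half its expectation with probability at most $e^{-\sqrt n/4}$. Conditioning on $|\omega|=n$ costs a factor of at most $3\sqrt n$. □

## 3 From symmetric cuts to mutual cuts

In this section we show that a sample with a cut in the symmetric graph can be changed locally into a much more likely sample that still has a cut in the mutual graph. A cut needs an empty gap between its sides, and empty regions are unlikely. If we increase the number of points on one side by a factor $1+\varepsilon$, we lose a factor $e^{-O(\varepsilon^2k)}$ in probability. However, the kNN radii on that side shrink by an amount of order $\varepsilon$. The other side can then advance into the gap, which gains a factor $e^{c\varepsilon k}$.

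We fix $C_0$ so large that, for $k>C_0\log n$, Proposition 2 gives a bound $Ce^{-ck}$ even with $\lceil k/2\rceil$ neighbors. Throughout this section
$$k_0\le k\le C_0\log n,\tag{2}$$
where the constant $k_0$ is chosen last. In particular, $\Delta$ is large enough for (A1)–(A3) to apply at all the constant scales below.

### 3.1 Sites, cells and local changes

Fix a maximal $1$-separated subset of $\mathcal C$, and call its elements *sites*. There are at most $Cn$ sites, and the unit balls around them cover $\mathcal C$. Put $K=7\Lambda+20$ and let $L\ge3$. A site $z$ is *good* for $\omega$ if

**(G1)** $\omega\big(B(x,\max\{L,\|x-z\|/K\})\big)\ge3k$ for all $x\in\mathcal C$, and

**(G2)** $\omega(B(x,1/L))\le k/2$ for all $x\in\mathcal C\cap B(z,KL)$.

Otherwise it is *bad*. A good site is *very good* if even $\omega(B(x,2/L))\le k/4$ for the points $x$ in (G2).

**Proposition 4 (Probability of bad sites).** *Let $C_2=2C_1+2$. For a suitable constant $L$, each site is very good for the sample with probability at least $1-e^{-C_2k}$.*

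*Proof.* Put $t_i=2^iL$ for $i\ge0$. The points $x$ whose radius in (G1) belongs to $[t_i,2t_i)$ lie in $B(z,2Kt_i)$. Cover them by $C$ balls of radius $t_i/2$ with centers in $\mathcal C$, where $C$ does not depend on $i$ or $L$. For each such $x$, the ball in (G1) contains a covering ball. Each covering ball contains either the whole sample or, on average, at least $k(t_i/2)^s/\Lambda$ points. For large $L$, Chernoff bounds and summation over $i$ show that (G1) fails with probability at most $Ce^{-cLk}$.

The balls $B(x,2/L)$ in question are each contained in one of $CL^{2s}$ fixed balls of radius $3/L$. Each of those contains more than $k/4$ points with probability at most $(12e\Lambda/L)^{k/4}$. Now take $L$, and then $k_0$, large. □

We fix this $L$ and put $D=7\Lambda L$, so that $KL=D+20L$. For a constant $\eta\le1/L$, chosen in Proposition 7, we partition $\mathcal C$ into Borel *cells* of diameter at most $\eta$ and $\nu$-mass at least $(\eta/4)^s/\Lambda$. The Voronoi cells of a maximal $\eta/2$-separated set will do. We write $\lambda_Q=k\nu(Q)$ for the expected number of points in a cell $Q$.

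Let $V_z$ be the set of points of $\omega$ in the cells that meet $B(z,3L)$. A cut *splits* the site $z$ if both of its sides meet $V_z$.

**Proposition 5 (Effect of a local change).** *Let $z$ be good for $\omega$, and let $\omega'$ arise by adding or deleting at most $k/2$ points in $\mathcal C\cap B(z,D+10L)$. In both $\omega$ and $\omega'$, all points in $B(z,KL)$ have kNN radius in $(1/L,L]$. Moreover, $|N_{\rm mut}(\omega')-N_{\rm mut}(\omega)|\le C$.*

*Proof.* The bounds on the radii follow from (G1) and (G2). By (G1), the kNN ball of a point outside $B(z,D+11L)$ misses $B(z,D+10L)$, so it does not change. An edge that belongs to only one of the two mutual graphs therefore has both ends in $B(z,D+12L)$. The components avoiding this ball are the same in both graphs. In either graph, the number of other components is at most the number of cells meeting the ball, because the points in such a cell form a clique. □

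For an integer vector $j=(j_Q)$, let $\Phi_j\omega$ be the following random configuration. If $j_Q>0$, add $j_Q$ independent points with law $\mu(\,\cdot\mid Q)$. If $j_Q<0$, delete $|j_Q|$ uniformly chosen points of $\omega$ from $Q$. We require $\omega(Q)+j_Q\ge0$, and define the *gain*
$$w_j(\omega)=\prod_Q\lambda_Q^{\,j_Q}\frac{\omega(Q)!}{(\omega(Q)+j_Q)!}.$$
These definitions and the next proposition apply to any finite partition into sets of positive mass.

**Proposition 6 (Change of measure).** *Let $\mathcal A,\mathcal B$ be events. Suppose that every $\omega\in\mathcal A$ satisfies $w_j(\omega)\ge w>0$ and, almost surely, $\Phi_j\omega\in\mathcal B$. Then $\Pi(\mathcal A)\le\Pi(\mathcal B)/w$.*

*Proof.* Given the vector $a$ of cell counts, the points are i.i.d. within each cell. Hence $\Phi_j$ maps $\Pi(\,\cdot\mid a)$ to $\Pi(\,\cdot\mid a+j)$. For every $a$ occurring in $\mathcal A$ we obtain $\Pi(\mathcal A\mid a)\le\Pi(\mathcal B\mid a+j)$. The gain equals $\Pi(a+j)/\Pi(a)$, so $\Pi(a)\le\Pi(a+j)/w$. Multiply these inequalities and sum over $a$. □

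### 3.2 Modifying a cut

**Proposition 7 (Exponential gain at a symmetric cut).** *There are constants $\eta$ and $c_*$ with the following property. Let $z$ be good for $\omega$, and let $(S,T)$ be a cut of $G_{\rm sym}(\omega,k)$ that splits $z$. Then there is a vector $j$, supported on cells inside $B(z,D+10L)$, with*
$$\sum_Q|j_Q|\le k/2\qquad\text{and}\qquad w_j(\omega)\ge e^{c_*k},$$
*such that for every outcome $\omega'$ of $\Phi_j\omega$ the added points can be assigned to the two sides to give a cut of $G_{\rm mut}(\omega',k)$. The remaining old points keep their sides, and every site that was split stays split.*

*Proof.* Partition $\mathcal C\cap B(z,D+3L)$ into at most $J$ *blocks* of diameter at most $1/(2L)$, where $J$ is a constant. For a small $\varepsilon\in(0,1)$, fixed at the end of the proof, put
$$h=\frac{\varepsilon}{24J\Lambda L^s},\qquad g=\frac{h}{24\Lambda L},\qquad\eta=\frac g\Lambda .$$
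Then $h\le1/(24L)$, $\eta\le h/4$, and every cell has $\nu$-mass at most $g$. We write $R$ and $R'$ for the kNN radii in $\omega$ and $\omega'$. By Proposition 5, the points of a cell inside $B(z,KL)$ all belong to one side. We will never empty an occupied cell, so split sites stay split.

**Case 1: some cell $Q$ meeting $B(z,D+5L)$ has $\omega(Q)>(1+\varepsilon)\lambda_Q$.** Say its points belong to $T$. Delete $\lfloor\varepsilon\lambda_Q/2\rfloor\le k/2$ of them. No point of $S$ loses a neighbor, so the points of $S$ still have all their neighbors in $S$. Hence we have a cut of the mutual graph. The gain is at least $(1+\varepsilon/2)^{\lfloor\varepsilon\lambda_Q/2\rfloor}\ge e^{ck}$.

**Case 2: every cell meeting $B(z,D+5L)$ satisfies**
$$\omega(Q)\le(1+\varepsilon)\lambda_Q\le2k\nu(Q).\tag{3}$$

*Adding points to $T$.* Call a block *heavy* if it contains at least $k/(2J)$ points of $T$. To every cell $Q$ containing a point of $T$ from a heavy block, add $j_Q=\lceil\varepsilon\,\omega(Q)\rceil$ points, and assign them to $T$. We claim that
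$$\omega'\big(B(y,R(y)-3h)\big)\ge k+1\tag{4}$$
for every old point $y\in T$ that lies in a heavy block or in $B(z,D+2L)$.

The cells meeting $B(y,R(y))\setminus B(y,R(y)-4h)$ lie in a shell of thickness at most $6h$. By (A2) and (3), they contain at most $12\Lambda L^{s-1}hk\le\varepsilon k/(2J)$ points. So $B(y,R(y)-4h)$ contains at least $k+1-\varepsilon k/(2J)\ge k/2$ old points, all in $T$.

At least $k/(2J)$ of these points belong to one heavy block. Indeed, if $y$ lies in a heavy block, the ball contains that block. If $y\in B(z,D+2L)$, the ball is covered by the blocks and we apply the pigeonhole principle. The cells of these $k/(2J)$ points receive at least $\varepsilon k/(2J)$ new points, all in $B(y,R(y)-3h)$. This proves (4).

*Adding points to $S$.* Let
$$F_1=\{x\in\mathcal C:\operatorname{dist}(x,S)\le\eta\},\qquad F_2=\{x\in\mathcal C:\operatorname{dist}(x,S)\ge h-\eta\}.$$
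These sets have distance at least $h/2$. Take a point of $S\cap V_z$. The cells containing its neighbors lie in $F_1\cap B(z,6L)$, and by (3) their total mass is at least $1/2$. Points of $T$ in $B(z,KL)$ have distance greater than $1/L$ from $S$, so the same argument gives $\nu(F_2\cap B(z,6L))\ge1/2$. By (A3),
$$\nu\big(B(z,6\Lambda L)\setminus(F_1\cup F_2)\big)\ge\frac{h/2}{6\Lambda L}\cdot\frac12=g .$$
Every cell meeting this set lies in $B(z,D)$, and $0<\operatorname{dist}(\cdot,S)<h$ on it. In particular, it contains no point of $\omega$. Select such cells with total mass between $g$ and $2g$. Add $j_Q=\lfloor\lambda_Q/2\rfloor$ points to each, and assign them to $S$.

*The result is a mutual cut.* Denote the new sides by $S'$ and $T'$. Let $y'\in T'$ be new or lie in $B(z,D+2L)$. Then $y'$ is within distance $\eta$ of an old point $y\in T$ satisfying (4). Since $\operatorname{dist}(y,S)>R(y)$,
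$$R'(y')\le R(y)-3h+\eta\le R(y)-h-\eta<\operatorname{dist}(y',S').$$
So $y'$ has no neighbor in $S'$. Any other point of $T'$ is old and lies outside $B(z,D+2L)$. Its radius has not increased, so it has no neighbor in $S$. Nor is it a neighbor of a new point of $S'$, since those points lie in $B(z,D)$ and have radius at most $L$. Thus no mutual edge joins the sides.

*The gain.* By (3), for large $k_0$ we have added at most $C_3\varepsilon k$ points to $T$, where $C_3=3\Lambda(KL)^s$. In the cells concerned,
$$\omega(Q)+j_Q\le(1+\varepsilon)^2\lambda_Q+1\le(1+4\varepsilon)\lambda_Q.$$
Together they contribute a factor of at least $\exp(-4C_3\varepsilon^2k)$.

We have added at most $gk$ points to $S$. Each cell concerned was empty and contributes $\lambda_Q^{j_Q}/j_Q!\ge2^{j_Q}$. For large $k_0$, the product of these factors is at least $e^{gk/4}$.

As $g$ is a fixed multiple of $\varepsilon$, we can choose $\varepsilon$ so that $4C_3\varepsilon^2\le g/8$ and $C_3\varepsilon+g\le1/2$. Then at most $k/2$ points are added, and $w_j(\omega)\ge e^{gk/8}$. □

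## 4 Comparison of the mutual and the symmetric graph

A union bound over the sites in Proposition 7 would bring back the factor $n$. To avoid it, we use the mutual cut of the modified sample to recover the place where the modification was made.

**Theorem 8 (Numbers of components).** *For a sample from an $(s,\Lambda)$-regular cluster and all $1\le k<n$,*
$$\mathrm E\left[\frac{N_{\rm sym}-1}{N_{\rm mut}}\right]\le Ce^{-ck}.$$

*Proof.* The ratio is at most one, and it vanishes if the mutual graph is connected. By Proposition 2 we may therefore assume (2).

Order the sites. For a graph $G$ on $\omega$, call a site *leading* if some cut of $G$ splits it and splits no earlier site. Go through the sites in order and turn each $V_z$ into a clique, ending with a graph $G^+$. The number of components drops exactly at the leading sites, and at $z$ it drops by at most $|V_z|$. In particular,
$$G\text{ has fewer leading sites than components.}\tag{5}$$

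Next we claim that
$$G^+\text{ has at most }1+\#\{\text{bad sites}\}\text{ components.}\tag{6}$$
Call two sites adjacent if their distance is at most $2$. This makes the sites a connected graph, because $\mathcal C$ is connected. Associate with each component of $G^+$ the sites $z$ for which $V_z$ is nonempty and contained in it. If there are several components, each has an associated site $z$ adjacent to a site $z'$ that is not associated with it. Then $z$ is bad, since otherwise $B(z,L)$ would contain a point of $V_z\cap V_{z'}$. This proves (6).

For a good site, (G2) gives $|V_z|\le Ck$. Let $W$ be the number of good leading sites of the symmetric graph. We obtain
$$N_{\rm sym}-1\le Ck\,W+Y,\qquad Y=\sum_{z\text{ bad}}(|V_z|+1).\tag{7}$$

Since $\mathrm E(|V_z|+1)^2\le Ck^2$, the Cauchy–Schwarz inequality and Proposition 4 give $\mathrm EY\le Cnke^{-(C_1+1)k}$. By Proposition 3, or trivially if $ne^{-C_1k}<1$, we have $N_{\rm mut}\ge ne^{-C_1k}$ outside an event of probability $C\exp(-n^{1/3})\le Ce^{-k}$. This exceptional event and the term $Y$ thus contribute at most $Cke^{-k}$ to the expectation.

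It remains to bound $\mathrm E[W/N_{\rm mut}]$. Let $z$ be a good leading site of the symmetric graph, and apply Proposition 7 to a cut that splits $z$ and no earlier site. The new cut still splits $z$, and nothing changes in $V_{z'}$ if $\|z'-z\|>KL$. So the first site split by the new cut is within distance $KL$ of $z$, and it is leading in the new mutual graph.

For an integer $N\ge1$, let $\mathcal A(z,N)$ be the event that $|\omega|=n$, $N_{\rm mut}=N$, and $z$ is good and leading in the symmetric graph. Let $\mathcal B(z,N)$ be the event that

- $\big||\omega|-n\big|\le k$;
- $|N_{\rm mut}-N|\le C$, with $C$ from Proposition 5;
- the mutual graph has a leading site within distance $KL$ of $z$.

The modification takes $\mathcal A(z,N)$ into $\mathcal B(z,N)$. For a given $z$ there are at most $k^C$ possible vectors $j$. Applying Proposition 6 to each gives
$$\Pi(\mathcal A(z,N))\le k^Ce^{-c_*k}\,\Pi(\mathcal B(z,N)).$$
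A configuration belongs to $\mathcal B(z,N)$ for boundedly many $N$. For each of them, by (5), it does so for at most $CN$ sites $z$. Consequently, by (1),
$$\mathrm E\left[\frac W{N_{\rm mut}}\right]=\sum_{z,N}\frac{\Pi(\mathcal A(z,N))}{N\,\Pi(|\omega|=n)}\le Ck^Ce^{-c_*k}(2k+1).$$
Together with (7) this proves the theorem. □

**Corollary 9 (False agreement).** *For a sample of any size from an $(s,\Lambda)$-regular cluster and any $k'\ge1$,*
$$\mathrm P\big(\text{for some }k\ge k'\text{ the two graphs agree and are disconnected}\big)\le Ce^{-ck'}.$$

*Proof.* If the graphs agree and are disconnected, then $k<n$ and the ratio in Theorem 8 is at least $1/2$. Apply Markov's inequality and sum over $k$. □

This can be read as a significance statement. Under the hypothesis of a single regular cluster, a nontrivial partition shared by both graphs at level $k$ is an event of probability at most $Ce^{-ck}$, with no correction for the sample size.

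The same modification separates the two connectivity thresholds. We first strengthen a symmetric cut so that it survives a slightly larger number of neighbors, and then pay for this with the gain from Proposition 7.

**Theorem 10 (Gap between the connectivity thresholds).** *There is a constant $\delta>0$ such that, for a sample from an $(s,\Lambda)$-regular cluster and all $1\le k<n$,*
$$\mathrm P\big(G_{\rm mut}(n,k)\text{ connected},\ G_{\rm sym}(n,\lceil(1-\delta)k\rceil)\text{ disconnected}\big)\le Ce^{-ck}.$$
*If $k_{\rm sym}$ and $k_{\rm mut}$ are the smallest values of $k$ connecting the two graphs, then $k_{\rm sym}\le\lceil(1-\delta)k_{\rm mut}\rceil$ with probability at least $1-Cn^{-c}$.*

*Proof.* By Proposition 3, $k_{\rm mut}>(\log n)/C_1$ with probability at least $1-C\exp(-n^{1/3})$. So the second assertion follows from the first by summation. For the first, let $\delta\le1/8$ and $\ell=\lceil(1-\delta)k\rceil$. By Propositions 2 and 3, we may assume (2) and $n\le e^{C_1k}$.

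Put $\varphi(\alpha)=\alpha e^{-1-C_2/\alpha}$. A fixed set of $\nu$-mass at most $\varphi(\alpha)$ contains more than $\alpha k$ sample points with probability at most $(e\varphi(\alpha)/\alpha)^{\alpha k}=e^{-C_2k}$. Divide each cell into boundedly many *subcells* of diameter at most $\eta'\le\eta$, where $6\Lambda L^{s-1}\eta'\le\varphi(\delta)$. We ignore subcells of mass zero. Outside an event of probability $Cne^{-C_2k}\le Ce^{-k}$, all sites are very good and the following holds.

**(G3)** For every site $z$ and $\alpha\in\{1/8,\delta\}$, every family of subcells that meet $B(z,6L)$ and have total mass at most $\varphi(\alpha)$ contains at most $\alpha k$ points.

Let $\mathcal A_M$ be the event that these conditions hold, $|\omega|=n$, $G_{\rm mut}(\omega,k)$ is connected, and some cut of $G_{\rm sym}(\omega,\ell)$ splits exactly $M$ sites. When all sites are good, every cut splits some site by (6). It therefore suffices to bound $\sum_{M\ge1}\Pi(\mathcal A_M)/\Pi(|\omega|=n)$.

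*Step 1: from $\ell$ neighbors to $k$ neighbors.* Take $\omega\in\mathcal A_M$ and such a cut. By (G2), the subcells meeting $B(z,6L)$ contain at most $C_4k$ points. Put $\Theta=C_4/\varphi(1/8)$ and call a subcell $Q$ *crowded* if $\omega(Q)>\Theta\lambda_Q$. The crowded subcells meeting $B(z,6L)$ have total mass at most $\varphi(1/8)$, so they contain at most $k/8$ points.

Add $\lceil4\delta\,\omega(Q)\rceil\le\omega(Q)$ points to each uncrowded subcell that meets $B(z,6L)$ for some split site $z$. For large $k_0$ this adds at most $5C_4\delta kM$ points, each contributing a factor of at least $1/(2\Theta)$ to the gain. The gain is thus at least $e^{-C_5\delta kM}$, where $C_5$ does not depend on $\delta$ or $\eta'$.

Since counts at most double, all sites are good in the resulting configuration $\omega'$. By (G2), the old points of any cell lie on one side, and we assign the new points of the cell to that side. The resulting partition splits the same $M$ sites. We claim that it is a cut of $G_{\rm sym}(\omega',k)$.

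Suppose that $x'\in\omega'$ has a neighbor $y'$ on the other side. Then $\|x'-y'\|\le L$, so any site within distance $1$ of $x'$ is split. Choose old points $x$ and $y$ in the subcells of $x'$ and $y'$. Let $R=R_\ell(x)\in(1/L,L]$, computed in $\omega$. By (A2) and (G3), the ball $B(x,R-4\eta')$ contains at least
$$\ell+1-\delta k\ge(1-2\delta)k+1$$
old points. At least $k/2$ of them lie in uncrowded subcells, which receive at least $2\delta k$ new points. Hence $\omega'(B(x,R-3\eta'))\ge k+1$, and the kNN radius of $x'$ in $\omega'$ is at most $R-2\eta'$. But $\|x'-y'\|\ge\|x-y\|-2\eta'>R-2\eta'$, a contradiction.

As in Proposition 5, only mutual components within distance $2L$ of a modified cell can change, and there are at most $CM$ of them. Thus $\omega'$ belongs to the following event $\mathcal A'_M$: all sites are good, $\big||\omega'|-n\big|\le CkM$, $N_{\rm mut}\le CM$, and some cut of $G_{\rm sym}(\omega',k)$ splits exactly $M$ sites.

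*Step 2: applying Proposition 7.* Given $\omega'\in\mathcal A'_M$, select at least $c_1M$ of the split sites with pairwise distances greater than $4KL$. Perform the modifications of Proposition 7 at all of them simultaneously. The gains multiply to at least $e^{c_1c_*kM}$.

All radii remain in $(1/L,L]$. The mutual edges at a point $x$ are therefore determined by the points in $B(x,2L)$, and this ball is affected by at most one modification. So the resulting configuration $\omega''$ has a mutual cut. It splits the original $M$ sites and at most $C'M$ sites in total. For a large enough constant $C'$, the configuration $\omega''$ also belongs to the event $\mathcal A''_M$ that $\big||\omega''|-n\big|\le C'kM$ and $N_{\rm mut}\le C'M$.

*Step 3: counting.* Call a vector $j$ *visible* in a configuration if its entries are at most $k$ in absolute value, and there is a mutual cut splitting at most $C'M$ sites such that $j$ is supported within distance $KL$ of those sites. In both steps, the vector used is visible in every outcome. A configuration in $\mathcal A'_M$ or $\mathcal A''_M$ has at most $2^{C'M}$ mutual cuts. So at most $k^{C''M}$ vectors, indexed by cells or by subcells, are visible in it.

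Apply Proposition 6 to each vector, including its visibility in the target event, and sum. This gives
$$\Pi(\mathcal A_M)\le k^{C''M}e^{C_5\delta kM}\,\Pi(\mathcal A'_M)\le k^{2C''M}e^{(C_5\delta-c_1c_*)kM}\,\Pi(\mathcal A''_M).$$
Choose $\delta=\min\{1/8,\,c_1c_*/(2C_5)\}$, then $\eta'$, and finally $k_0$. By (1),
$$\sum_{M\ge1}\frac{\Pi(\mathcal A_M)}{\Pi(|\omega|=n)}\le\sum_{M\ge1}(2C'kM+1)\,k^{2C''M}e^{-c_1c_*kM/2}\le Ce^{-ck}.\qquad\square$$

### 4.1 Choice of k for the identification of all clusters

Now draw $n\ge2$ points from a mixture of $m$ disjoint clusters, the $i$-th of which is $(s_i,\Lambda)$-regular with $s_i\le s$. Their weights, diameters and distances are arbitrary and may depend on $n$. Clusters without sample points are disregarded.

Let $k_{\min}$ be the smallest $k\ge1$ for which the points of each cluster induce a connected subgraph of $G_{\rm mut}(n,k)$. Let $k_{\max}$ be the largest $k<n$ for which $G_{\rm sym}(n,k)$ has no edge between clusters, or $0$ if there is no such $k$. Both graphs identify all clusters if and only if $k_{\min}\le k\le k_{\max}$. These two numbers depend on the labels of the points. The number
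$$\hat k=\min\{k\ge1: G_{\rm mut}(n,k)\text{ and }G_{\rm sym}(n,k)\text{ agree}\}$$
does not.

**Theorem 11 (Choice of $k$ by agreement).** *With constants depending only on $s$ and $\Lambda$,*
$$\mathrm P\big(k_{\min}\le k_{\max}\ \text{ and }\ \hat k\ne k_{\min}\big)\le Cm\left(\frac mn\right)^{c}.$$
*For a fixed mixture, the common components at $\hat k$ are the samples of the true clusters with probability $1-O(n^{-c})$.*

*Proof.* Condition on the labels, and consider the graphs built on the sample of each cluster alone. For $k\le k_{\max}$, the graphs on the whole sample are the disjoint unions of these graphs. If $k_{\min}\le k_{\max}$, the two graphs agree at $k_{\min}$, so $\hat k\le k_{\min}$. If this inequality is strict, then at $\hat k$ the two graphs of every cluster agree, and those of some cluster are disconnected.

The largest cluster has $n'\ge n/m$ points. By Proposition 3, with probability at least $1-C\exp(-(n')^{1/3})$, its mutual graph has an isolated point for every $k\le(\log n')/C_1$. Its symmetric graph has none, so these values of $k$ are excluded. By Corollary 9, the probability that some cluster has agreeing disconnected graphs at a larger $k$ is at most $Cm(n')^{-c}$. This proves the inequality.

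For a fixed mixture, let $u>0$ be smaller than all distances between clusters. Cover the clusters by finitely many balls of radius $u/2$ centered in them. For a small $a>0$, with probability $1-e^{-\Omega(n)}$, each ball contains more than $an+1$ points. Then $k_{\max}\ge\lfloor an\rfloor$. Proposition 2, applied to each cluster with $k=\lfloor an\rfloor$, now shows that $\mathrm P(k_{\min}>k_{\max})\le e^{-\Omega(n)}$. □

## 5 An example and the isolated point heuristic

The isolated point heuristic of Maier et al. (2007) suggests a simpler rule: stop when the mutual graph has no isolated point. This is the basic form of the natural neighbor method of Zhu et al. (2016). An elementary calculation on an interval shows that this rule cannot replace agreement in Theorem 11. It also shows that the exponential order in Theorem 8 cannot be improved.

**Proposition 12 (Uniform distribution on an interval).** *Let the sample be uniform on $[0,1]$.*

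1. *For fixed $k$ and $n\to\infty$, the expectation in Theorem 8 converges to a limit of the form $(8/9)^{k+O(\log(k+1))}$.*
2. *With probability tending to one, at the first $k$ for which the mutual graph has no isolated point, both graphs have at least $n^{1/3}$ components.*

*Proof.* Up to a common factor, the gaps between consecutive points are independent standard exponential variables. Call a gap *closed from the left* if it exceeds the sum of the $k$ preceding gaps, which must exist. Define *closed from the right* symmetrically. The function $x+R_k(x)$ is nondecreasing on the sample. Hence a gap is closed from the left exactly when no point on its left has a neighbor on its right. It follows that $N_{\rm sym}-1$ counts the gaps closed from both sides, and $N_{\rm mut}-1$ counts those closed from at least one side.

Let $\Gamma_k,\Gamma_k'$ be independent sums of $k$ standard exponential variables. Away from the ends, a gap is closed from a given side with probability $\mathrm Ee^{-\Gamma_k}=2^{-k}$. It is closed from at least one side with a probability $q_k\in[2^{-k},2^{1-k}]$, and from both sides with probability $p_k=\mathrm Ee^{-\max(\Gamma_k,\Gamma_k')}$. Using $\mathrm P(\Gamma_k\le t)\ge e^{-t}t^k/k!$, we get
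$$\frac{(4/9)^k}{3(2k+1)}\le\int_0^\infty e^{-3t}\frac{t^{2k}}{k!^2}\,dt\le p_k\le\mathrm Ee^{-(\Gamma_k+\Gamma_k')/2}=(4/9)^k .$$
Each of the two counts is a sum of $2k$-dependent indicators, so its variance is at most $4k+1$ times its mean. For fixed $k$, the ratio therefore converges in probability to $p_k/q_k$. Bounded convergence gives the first assertion.

At an isolated interior point, each of the two adjacent gaps is closed from some side. They cannot both be closed from the side of that point, since each would then exceed the other. They are both closed from the outer side with probability at most $4^{-k}$. If both are closed from the left, the first exceeds the sum $\Gamma_{k-1}$ of the $k-1$ gaps before it, and the second exceeds $2\Gamma_{k-1}$. This has probability at most $\mathrm Ee^{-3\Gamma_{k-1}}=4^{1-k}$, and the same holds from the right. Including the two extreme points, the expected number of isolated points is at most $9n4^{-k}+2^{1-k}$.

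For $k=\lceil0.8\log n\rceil$ this bound tends to zero, while $np_k\ge n^{0.35}$ for large $n$. Chebyshev's inequality and monotonicity in $k$ give the second assertion. □

## 6 Conclusions and further work

The mutual and the symmetric graph connect a cluster at the same order of $k$, but their spurious components differ greatly in number. For every regular cluster, the symmetric graph has exponentially fewer of them in the sense of Theorem 8, and it becomes connected earlier by a constant factor. This is why the two graphs are unlikely to agree on a fragmentation, and why their first agreement locates $k_{\min}$ without estimates of the density, dimension or separation of the clusters.

Our results have three limitations. Firstly, the constants are far too weak to calibrate a practical test. Proposition 12 shows that an exponent in Theorem 8 common to all convex clusters with uniform density could not exceed $\log(9/8)$. We do not know whether such a common exponent exists.

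Secondly, our error bound for $\hat k$ is polynomial in $n$. With knowledge of the distribution, a $k$ linear in $n$ gives an exponentially small error (Maier et al., 2007).

Finally, the model is noise-free. A single remote outlier stays isolated in the mutual graph and delays agreement until $k=n-1$. It would be useful to know whether the rule can be combined with the removal of low-density points, as in Maier et al. (2009), without introducing a new parameter.
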